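\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{Pro}{Proposition}
\newtheorem{Th}{Theorem}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\trans{^{\top}}
\def\var{\mathrm{var}}
\def\cP{\mathcal P}
\def\cS{\mathcal S}
\def\cD{\mathcal D}
\def\cG{\mathcal G}
\def\cK{\mathcal K}
\newcommand{\indep}{\perp\!\!\!\perp}
\allowdisplaybreaks

\begin{document}
\begin{center}
{\Large\bf The Unlabeled Sample Size for Efficient Residual Correlation Testing with Disjoint Covariate Blocks}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper determines how many unlabeled covariate vectors can replace the $n^{-1/4}$ rate condition in residual correlation testing. We consider a Gaussian additive noise model in which the two regression functions depend on known, disjoint blocks of covariates, whose joint density is unknown and bounded above and below. The functions are H\"older, with known smoothness-to-dimension ratios $a\ge b>0$ and $a+b<1/2$, so neither is uniformly estimable at rate $n^{-1/4}$. There are $n$ complete observations and $n^\nu$ unlabeled ones, $\nu\ge1$. If $\nu>(1-2a+2b)/(4b)$, a residual Pearson correlation test attains the oracle power uniformly. Its regressions include canonical functions learned from the unlabeled data. If $\nu<(1-2a+2b)/(4b)$, no uniformly valid test has nontrivial worst-case power against correlations of order $n^{-1/2}$. Unlabeled data are thus necessary for efficiency, although they do not affect the efficiency bound. We also find the smallest detectable correlation up to logarithmic factors, when $\nu\ge2/(1+2a+2b)$ or the function with ratio $a$ has smoothness at most one.
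\end{abstract}

\section{Introduction}

Let $X$ and $Y$ be two responses and $Z$ a vector of covariates. The hypothesis of interest is
\[
H_0:\quad X\indep Y\mid Z .
\]
In the Gaussian additive noise model (GANM), $X=m_x(Z)+\epsilon_x$ and $Y=m_y(Z)+\epsilon_y$, with bivariate normal errors independent of $Z$. There $H_0$ says that the error correlation $\rho$ is zero. \citet{tml} show that the cross-fitted Pearson correlation of the residuals is semiparametrically efficient when both regression functions are estimated at rate $o_p(n^{-1/4})$. The resulting test has the power of an oracle that observes the errors. The covariate distribution plays no part in their bound, since its tangent space is orthogonal to all other scores. That calculation assigns no value to observations of $Z$ alone.

Rate conditions of this kind are well understood when both regressions use the same covariates. Under the null, a condition on the product of the two errors is the main requirement \citep{sp}. In related models the product rate cannot be improved when only the accuracy of the fits is known \citep{bkw,jms}. For H\"older functions with smoothness-to-dimension ratios $a$ and $b$, the expected conditional covariance is efficiently estimable if $a+b>1/2$ \citep{r08,nr}. It is not root-$n$ estimable if $a+b<1/2$, even when the covariates are known to be uniform \citep{r09,lmrt}. For a constant error variance, the rates below the corresponding threshold are studied by \citet{sgwh}, \citet{al} and \citet{dmrw}. Roughness of the covariate density affects those rates but leaves the threshold in place.

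In this paper, we let $Z=(U,V)$, where $m_x$ depends only on $U$ and $m_y$ only on $V$. This is the structure of the first simulation model of \citet{tml}, and a nonparametric form of seemingly unrelated regressions \citep{zel}. The blocks $U$ and $V$ may be dependent. We assume $a\ge b$ and $a+b<1/2$, and we observe $N\approx n^\nu$ additional copies of $Z$. We prove that the oracle power is uniformly attainable when $\nu$ exceeds
\[
\frac{1-2a+2b}{4b},
\]
however slow the two regression rates are. When $\nu$ is below this value, every uniformly valid test has trivial worst-case power at the $n^{-1/2}$ scale. The lower bound holds with known error variances and covariate densities that converge uniformly to one. We also obtain the detection boundary below the threshold, up to logarithms, except in one range specified in Remark \ref{rem:scope}.

The threshold has a geometric explanation. Cut the domains of $U$ and $V$ into $j$ and $k$ cubes, and regard each observed $Z$ as an edge between two cubes. If $jk\gg N^2$, the graph is a forest, and dependence between $U$ and $V$ at that resolution can be hidden. If $jk\ll N^2$, a spectral method finds the directions of strong dependence on the coarser side, and they can be regressed out. The labeled data remove all resolutions $j\ll n$. The worst remaining case is $j\approx n$ and $k\approx N^2/n$. It leaves a bias $n^{-a}(N^2/n)^{-b}$, which equals $n^{-1/2}$ at the threshold.

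Unlabeled data are known to improve efficiency when the target depends on the covariate distribution \citep{cc,zbc}, which $\rho$ does not. Closer in spirit, \citet{rr} show that knowledge of an ancillary factor can be indispensable, and \citet{vg} show that knowing the design covariance matters for estimating explained variance in high dimensions. To our knowledge, the unlabeled sample size required in the present problem has not been determined.

Several of our tools have earlier sources. Nonlinear canonical functions appear in \citet{bf}, and \citet{kf} use canonical correlations of unlabeled data for prediction. The scale $N^2\approx jk$, and the use of a debiased Gram matrix to reach it, are known from the bipartite block model \citep{fp}. Fitting the two regressions on separate folds follows \citet{nr}, and the use of close pairs follows \citet{r08}. Our lower bound reweights the prior by the mass of the design density, as \citet{al} do in a Poisson experiment, and combines resolutions with signs as in \citet{smo}.

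Section \ref{sec:test} describes the model and the tests. Section \ref{sec:theory} states the upper and lower bounds. The proofs are collected in the Supplementary Materials.

\section{Model and Test Construction}\label{sec:test}

\subsection{Gaussian Additive Noise Model with Two Blocks}

Let $Z=(U,V)\in[0,1]^{d_x}\times[0,1]^{d_y}$ have a density $p$ with $1/2\le p\le2$, and let
\begin{equation}\label{eq:model}
X=m_x(U)+\epsilon_x,\qquad Y=m_y(V)+\epsilon_y .
\end{equation}
The errors are centered, jointly normal and independent of $Z$. Their standard deviations $\sigma_x,\sigma_y$ lie in $[1/2,2]$, and their covariance is $\sigma_{xy}=\rho\sigma_x\sigma_y$. The functions $m_x$ and $m_y$ lie in the unit H\"older balls of orders $s_x>0$ and $s_y>0$. For order $s$, this means that all derivatives up to order $\lceil s\rceil-1$ are bounded by one, and the highest ones are H\"older with exponent $s-\lceil s\rceil+1$ and constant one. Let $\cP$ be this class of distributions, and $\cP(r)$ the subclass with $\rho=r$. Throughout,
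\begin{equation}\label{eq:ab}
a=s_x/d_x\ \ge\ b=s_y/d_y,\qquad a+b<1/2 .
\end{equation}
The ordering only fixes the names of the responses. Even with $p$ known, the minimax $L_2$ rates for $m_x$ and $m_y$ are $n^{-a/(1+2a)}$ and $n^{-b/(1+2b)}$ \citep{sto}. Both are slower than $n^{-1/4}$.

We observe independent copies $(X_i,Y_i,Z_i)$ for $i\le n$, and $Z_i$ for $n<i\le n+N$. Here $N=\lceil n^\nu\rceil$ with $\nu\ge1$ fixed. Define
\[
\nu_1=\frac{2}{1+2a+2b},\qquad \nu_2=\frac{1-2a+2b}{4b},
\]
which satisfy $1<\nu_1<\nu_2$, and
\begin{equation}\label{eq:lambda}
\lambda=\begin{cases}
(2a+b\nu)/(1+2a), & 1\le\nu\le\nu_1,\\
2(a-b+b\nu)/(1+2a-2b), & \nu_1\le\nu\le\nu_2,\\
1/2, & \nu\ge\nu_2 .
\end{cases}
\end{equation}
Put $\kappa=2-2\lambda\ge1$ and $\gamma=\max(\nu,2\nu-\kappa)$. Substitution shows that $\kappa>\nu$ exactly when $\nu<\nu_1$, and that
\begin{equation}\label{eq:balance}
a\kappa+b\gamma=\lambda\quad\text{if }\nu\le\nu_2,\qquad
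a\kappa+b\gamma>1/2\quad\text{if }\nu>\nu_2 .
\end{equation}

We write $L=\log n$. For functions, $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and orthogonality refer to Lebesgue $L_2$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Constants $C$ depend only on $s_x,s_y,d_x,d_y,\nu$, and $n$ is taken large. All $O_p$ and $o_p$ statements are uniform over $\cP$.

\subsection{Sample Splitting and Regression Estimators}

Split the labeled indices into $I_1$ and $I_2$, each of size $n_0=\lfloor n/L\rfloor$, and $I_3$, of size $n_3=n-2n_0$. Take four disjoint sets $J_1,\dots,J_4$ of unlabeled indices, each of size $N_0=\lfloor N/4\rfloor$.

A \emph{level} for $U$ is a number $j\in\{1,2^{d_x},2^{2d_x},\dots\}$. Let $\cS^x_j$ be the space of piecewise polynomials of degree at most $\lceil s_x\rceil-1$ on the partition of $[0,1]^{d_x}$ into $j$ dyadic cubes. Let $\cD^x_j$ be the orthogonal complement in $\cS^x_j$ of the preceding space, with $\cD^x_1=\cS^x_1$. Levels $k$ for $V$ and spaces $\cS^y_k,\cD^y_k$ are defined likewise. The regression estimators are built in three steps.

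\medskip\noindent\emph{Step 1: canonical functions.}
For each pair of levels with $j(j\vee k)\le N^2$, let $\phi$ and $\psi$ be orthonormal bases of $\cD^x_j$ and $\cS^y_k$, written as column vectors. Set
\[
\wh M_r=N_0^{-1}\sum_{i\in J_r}\phi(U_i)\psi(V_i)\trans\quad(r=1,2),\qquad
\wh G=(\wh M_1\wh M_2\trans+\wh M_2\wh M_1\trans)/2 .
\]
Select the functions $w\trans\phi$, where $w$ runs over the leading $R=\lceil n^{1-b}\rceil$ eigenvectors of $\wh G$, or over all eigenvectors if there are fewer. Exchange the roles of the blocks to select functions of $V$.

\medskip\noindent\emph{Step 2: pilot estimators.}
Let $\Psi$ be an orthonormal basis of $\cS^x_j$ for the largest level $j\le N/L^2$. Set
\[
\wh\Gamma=\frac1{n_0+N_0}\sum_{i\in I_1\cup J_3}\Psi(U_i)\Psi(U_i)\trans,\qquad
\wt m_x=\Psi\trans\wh\Gamma^{-1}\frac1{n_0}\sum_{i\in I_1}\Psi(U_i)X_i,
\]
with $\wt m_x=0$ if $\wh\Gamma$ is singular. Define $\wt m_y$ in the same way from $I_2$ and $J_4$. These pilots have small bias, although their variance may diverge.

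\medskip\noindent\emph{Step 3: projection.}
Let $K_x$ and $K_y$ be the largest levels not exceeding $n^\kappa/L^2$ and $R$, respectively. Let $Q_x$ be the orthogonal projection onto the span of $\cS^x_{K_x}$ and all selected functions of $U$, and define $Q_y$ likewise. The regression estimators are
\[
\wh m_x=Q_x\wt m_x,\qquad \wh m_y=Q_y\wt m_y .
\]

\subsection{Test Statistics}

For $i\in I_3$, let $\wh\epsilon_{xi}=X_i-\wh m_x(U_i)$ and $\wh\epsilon_{yi}=Y_i-\wh m_y(V_i)$. The residual covariance and correlation are
\[
\wh\sigma_{xy}=\frac1{n_3}\sum_{i\in I_3}\wh\epsilon_{xi}\wh\epsilon_{yi},\qquad
\wh\rho=\frac{\sum_{i\in I_3}\wh\epsilon_{xi}\wh\epsilon_{yi}}
{(\sum_{i\in I_3}\wh\epsilon_{xi}^2)^{1/2}(\sum_{i\in I_3}\wh\epsilon_{yi}^2)^{1/2}} .
\]
When $\nu\ge\nu_1$, put $T_n=\wh\sigma_{xy}$. When $\nu<\nu_1$, we use close pairs instead. Let $\cK(u,u')$ equal $K_x$ if $u$ and $u'$ lie in the same cube of level $K_x$, and zero otherwise. Put
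\begin{align}
T_n={}&\frac1{n_0n_3}\sum_{i\in I_1}\sum_{l\in I_3}\cK(U_i,U_l)X_i(Y_i-Y_l)\nonumber\\
&-\frac1{n_0N_0}\sum_{i\in I_1}\sum_{l\in J_1}\cK(U_i,U_l)X_i\{\wt m_y(V_i)-\wt m_y(V_l)\}.\label{eq:pairs}
\end{align}

\section{Minimax Efficiency Theory}\label{sec:theory}

Model \eqref{eq:model} and condition \eqref{eq:ab} are assumed in every statement below.

\subsection{Regression Bias}

Let $\Delta_x=m_x-\wh m_x$ and $\Delta_y=m_y-\wh m_y$. Given the fits, the bias of $\wh\sigma_{xy}$ is $B(\Delta_x,\Delta_y)$, where
\[
B(f,g)=\iint f(u)g(v)p(u,v)\,du\,dv .
\]
The inequality $|B(f,g)|\le2\|f\|\|g\|$ leads to the usual rate condition. The first proposition improves it for functions orthogonal to the selected ones.

\begin{Pro}\label{prop:canon}
With probability tending to one uniformly over $\cP$, the following holds for all levels $j,k$. If $f\in\cD^x_j$, $Q_xf=0$ and $g\in\cS^y_k$, then
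\[
|B(f,g)|\le C\left[R^{-1/2}+L\min\left\{1,\frac{j(j\vee k)}{N^2}\right\}^{1/4}\right]\|f\|\,\|g\| .
\]
The same holds with the blocks exchanged.
\end{Pro}

The bound is useful even for some $k$ far larger than $N$, where most cubes of level $k$ contain no observation. Next, let $\cG$ be the $\sigma$-field generated by the data in $J_1\cup J_2$ and by the two \emph{unordered} sets $\{U_i:i\in I_1\cup J_3\}$ and $\{V_i:i\in I_2\cup J_4\}$.

\begin{Pro}\label{prop:pilot}
Given $\cG$, the pilots $\wt m_x$ and $\wt m_y$ are independent. Let $\bar m_x$ and $\bar m_y$ be their conditional means. On an event in $\cG$ whose probability tends to one uniformly over $\cP$,
\[
\|\bar m_x-m_x\|\le CLN^{-a},\qquad
\var(\langle h,\wt m_x\rangle\mid\cG)\le C\|h\|^2/n_0\quad\text{for all }h\in L_2 .
\]
The same holds for $\wt m_y$, with $b$ in place of $a$.
\end{Pro}

Together, these give a bias much smaller than the product of the regression errors.

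\begin{Pro}\label{prop:bias}
If $\nu\ge\nu_1$, then $\|\Delta_x\|^2=O_p(n^{\kappa-1}/L)$, $\|\Delta_y\|^2=O_p(L^{-2})$, and
\[
B(\Delta_x,\Delta_y)=O_p(L^4n^{-a\kappa-b\gamma})+o_p(n^{-1/2}).
\]
\end{Pro}

\subsection{Asymptotic Expansion and Oracle Power}

Let $\Phi$ be the standard normal distribution function, and let $z=\Phi^{-1}(1-\alpha/2)$ for a fixed $\alpha\in(0,1)$.

\begin{Th}\label{thm:oracle}
If $\nu>\nu_2$, then $\wh\sigma_{xy}=n^{-1}\sum_{i=1}^n\epsilon_{xi}\epsilon_{yi}+o_p(n^{-1/2})$, and
\[
\sup_{P\in\cP}\left|P(n^{1/2}|\wh\rho|>z)-\Phi(-z+n^{1/2}\rho)-\Phi(-z-n^{1/2}\rho)\right|\to0 .
\]
\end{Th}

Thus the Wald test has uniform asymptotic level $\alpha$ and the same limiting power as the test computed from the true errors.

\subsection{Lower Bound and Detection Boundary}

The next theorem shows that $\nu_2$ cannot be lowered by any procedure.

\begin{Th}\label{thm:lower}
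Let $1\le\nu<\nu_2$ and $|\rho_n|\le n^{-\lambda}L^{-15}$. Every sequence of tests $\varphi_n$ based on the labeled and unlabeled data satisfies
\[
\inf_{P\in\cP(\rho_n)}E_P\varphi_n\le\sup_{P\in\cP(0)}E_P\varphi_n+o(1).
\]
This remains true when both classes are restricted to $\sigma_x=\sigma_y=1$ and $\|p-1\|_\infty\le C/L$.
\end{Th}

Since $\lambda<1/2$ for $\nu<\nu_2$, the theorem covers all alternatives of order $n^{-1/2}$. The final theorem gives a matching upper bound.

\begin{Th}\label{thm:upper}
Suppose that $\nu\ge\nu_1$ or $s_x\le1$. The test that rejects when $|T_n|>n^{-\lambda}L^5$ has size tending to zero uniformly over $\cP(0)$. Its power tends to one uniformly over the distributions in $\cP$ with $|\rho|\ge n^{-\lambda}L^6$.
\end{Th}

\begin{Rem}[The value of unlabeled data]
If $s_x\le1$, Theorems \ref{thm:lower} and \ref{thm:upper} identify the detection boundary as $n^{-\lambda}$, up to logarithms, for all $1\le\nu<\nu_2$. The slope of $\lambda$ in $\nu$ more than doubles at $\nu_1$. For example, take Lipschitz functions of six covariates each, so that $a=b=1/6$. The best regression rate is $n^{-1/8}$ for every $N$. The detection exponent is $(2+\nu)/8$ up to $\nu=6/5$, and $\nu/3$ from there to $\nu=3/2$. For $\nu>3/2$ the oracle power is attained.
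\end{Rem}

\begin{Rem}[Scope]\label{rem:scope}
The threshold $\nu_2$ is established for all $s_x,s_y$ satisfying \eqref{eq:ab}. When $s_x>1$ and $\nu<\nu_1$, Theorem \ref{thm:lower} holds, but we do not prove a matching upper bound. We do not determine the local power at $\nu=\nu_2$, and the logarithmic factors are not optimized. Theorem \ref{thm:oracle} concerns the test and the covariance. It does not give root-$n$ estimation of a fixed $\rho\ne0$, because the error variances are only estimated consistently.
\end{Rem}

\clearpage
\setcounter{equation}{0}\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{section}{0}\renewcommand{\thesection}{S.\arabic{section}}
\section*{Supplementary Materials}
\section{Proofs}

We use two elementary facts about piecewise polynomials, for either block. First, $\dim\cS^x_j\le Cj$, and any orthonormal basis $\Psi$ of $\cS^x_j$ satisfies $|\Psi(u)\trans\Psi(u')|\le Cj$. This kernel vanishes unless $u$ and $u'$ share a cube. Second, by Taylor's theorem, some element of $\cS^x_j$ is within $Cj^{-a}$ of $m_x$ in supremum norm. Hence the component of $m_x$ in $\cD^x_j$ has norm at most $Cj^{-a}$.

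We also use the matrix Bernstein inequality \citep[Theorem 1.6]{tro}. Let $S_i$ be independent centered $r_1\times r_2$ matrices with $\|S_i\|\le\beta$, and let $v=\max(\|\sum_iES_iS_i\trans\|,\|\sum_iES_i\trans S_i\|)$. Then
\[
P\Big(\big\|\textstyle\sum_iS_i\big\|\ge t\Big)\le(r_1+r_2)\exp\{-t^2/(2v+2\beta t/3)\}.
\]
All dimensions below are polynomial in $n$, so $\|\sum_iS_i\|\le C\{(vL)^{1/2}+\beta L\}$ with probability at least $1-1/n$.

\begin{proof}[Proof of Proposition \ref{prop:canon}]
If $j(j\vee k)>N^2$, the claim follows from $|B(f,g)|\le2\|f\|\|g\|$. There are $O(L^2)$ other pairs, so it suffices to treat one pair with failure probability $O(1/n)$. Put
\[
\delta=\{j(j\vee k)\}^{1/2}/N\le1,\qquad M=E\{\phi(U)\psi(V)\trans\},\qquad E_r=\wh M_r-M .
\]
Both $j/N$ and $(jk)^{1/2}/N$ are at most $\delta$. By Bessel's inequality, $\|M\|_F\le\|p\|\le2$.

Let $W$ be a fixed matrix with $h$ rows, and let $\eta=W\psi(V)$. Since $p\le2$, we can bound expectations by integrating separately over $u$ and $v$. This gives
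\[
\big\|E\{\phi(U)\phi(U)\trans|\eta|^2\}\big\|\le2\|W\|_F^2\le2h\|W\|^2,\qquad
\big\|E\{\eta\eta\trans|\phi(U)|^2\}\big\|\le Cj\|W\|^2 .
\]
As $|\phi|^2\le Cj$, Bernstein's inequality yields, with probability at least $1-1/n$,
\begin{equation}\label{eq:bern}
\|E_rW\trans\|\le C\|W\|\left\{\frac{(j\vee h)L}{N}\right\}^{1/2}+\frac{CLj^{1/2}}{N}\sup_v|W\psi(v)| .
\end{equation}
We apply this with three choices of $W$.

First, let the rows of $W_0$ be an orthonormal basis of the row space of $M$. Then $h\le Cj$ and $|W_0\psi|\le Ck^{1/2}$, so
\begin{equation}\label{eq:row}
\|E_rW_0\trans\|\le CL\delta^{1/2},\qquad r=1,2 .
\end{equation}
Second, take $W=I$. Since $j\le N$, we get $\|E_2\|\le CL\{(j\vee k)/N\}^{1/2}$.

Third, take $r=1$ and $W=E_2$, conditionally on the data in $J_2$. By a binomial tail bound, with probability at least $1-1/n$ each cube of level $k$ contains at most $C(N/k+L)$ of the $V_i$, $i\in J_2$. The kernel $\psi(v')\trans\psi(v)$ is bounded by $Ck$ and vanishes across cubes. Hence
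\[
|\wh M_2\psi(v)|\le Cj^{1/2}(1+kL/N),\qquad |M\psi(v)|\le Cj^{1/2}.
\]
Now \eqref{eq:bern} gives
\begin{equation}\label{eq:prod}
\|E_1E_2\trans\|\le CL^{3/2}\delta+CL(j/N)(1+kL/N)\le CL^2\delta .
\end{equation}

For a unit vector $w$,
\[
w\trans\wh Gw-|M\trans w|^2=w\trans(E_1+E_2)M\trans w+w\trans E_1E_2\trans w .
\]
Since $M\trans=W_0\trans W_0M\trans$, \eqref{eq:row} and \eqref{eq:prod} imply
\begin{equation}\label{eq:sandwich}
\big|w\trans\wh Gw-|M\trans w|^2\big|\le CL\delta^{1/2}|M\trans w|+CL^2\delta\le\tfrac12|M\trans w|^2+CL^2\delta .
\end{equation}
The $(R+1)$th eigenvalue of $MM\trans$ is at most $4/R$. By \eqref{eq:sandwich} and the min-max principle, that of $\wh G$ is at most $6/R+CL^2\delta$. If $w$ is orthogonal to the selected eigenvectors, a second use of \eqref{eq:sandwich} gives $|M\trans w|^2\le12/R+CL^2\delta$.

Finally, a function $f\in\cD^x_j$ of norm one with $Q_xf=0$ equals $w\trans\phi$ for such a $w$, and $|B(f,g)|\le|M\trans w|\,\|g\|$ for $g\in\cS^y_k$.
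\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pilot}]
The two pilots and the folds $J_1,J_2$ involve disjoint observations, which gives the conditional independence. We have $I/2\preceq E\wh\Gamma\preceq2I$ and $|\Psi|^2\le CN/L^2$. Bernstein's inequality gives $\|\wh\Gamma-E\wh\Gamma\|\le CL^{-1/2}$ with probability at least $1-1/n$. We work on the event $\wh\Gamma\succeq I/4$, which belongs to $\cG$.

Let $\|\cdot\|_*$ be the empirical $L_2$ norm on the pool $\{U_i:i\in I_1\cup J_3\}$. Given $\cG$, the points indexed by $I_1$ form a simple random sample from the pool. Therefore $\bar m_x$ is the $\|\cdot\|_*$-projection of $m_x$ onto the span of $\Psi$. Choose $m^\circ$ in that span with $\|m_x-m^\circ\|_\infty\le C(N/L^2)^{-a}\le CLN^{-a}$. Then
\[
\|\bar m_x-m^\circ\|\le2\|\bar m_x-m^\circ\|_*\le2\|m_x-m^\circ\|_*\le CLN^{-a},
\]
which proves the first bound.

For the second, let $c=\int h\Psi$ and $w=c\trans\wh\Gamma^{-1}\Psi$. Then $\langle h,\wt m_x\rangle=n_0^{-1}\sum_{i\in I_1}w(U_i)X_i$ and $\|w\|_*^2=c\trans\wh\Gamma^{-1}c\le4\|h\|^2$. The variance formula for sampling without replacement bounds the conditional variance by $n_0^{-1}(\|m_x\|_\infty^2+\sigma_x^2)\|w\|_*^2$.
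\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bias}]
Work on the events of Propositions \ref{prop:canon} and \ref{prop:pilot}, which belong to $\cG$. Since $\nu\ge\nu_1$, we have $K_x\le N$ and $\gamma=2\nu-\kappa$. Write $\Delta_x=f+e_x-\zeta_x$, where
\[
f=(I-Q_x)m_x,\qquad e_x=Q_x(m_x-\bar m_x),\qquad \zeta_x=Q_x(\wt m_x-\bar m_x).
\]
Write $\Delta_y=g+e_y-\zeta_y$ in the same way.

Each selected function lies in a single space $\cD^x_j$, so $Q_x$ maps each of these spaces into itself. Thus $f=\sum_{j>K_x}f_j$, with $f_j\in\cD^x_j$, $Q_xf_j=0$ and
\[
\|f_j\|\le Cj^{-a}\le CK_x^{b-a}j^{-b}.
\]
Similarly $g=\sum_{k>K_y}g_k$ with $\|g_k\|\le Ck^{-b}$. Proposition \ref{prop:pilot} gives $\|e_x\|\le CLN^{-a}$ and $\|e_y\|\le CLN^{-b}$. The ranks of $Q_x$ and $Q_y$ are at most $C(K_x+L^2R)\le CK_x$ and $CL^2R$. Summing the variance bound of Proposition \ref{prop:pilot} over orthonormal bases of their ranges, we get
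\[
E(\|\zeta_x\|^2\mid\cG)\le CK_x/n_0,\qquad E(\|\zeta_y\|^2\mid\cG)\le CL^2R/n_0 .
\]
The norms of $f,g,e_x,e_y$ are polynomially small in $n$. Hence $E(\|\Delta_x\|^2\mid\cG)\le Cn^{\kappa-1}/L$ and $E(\|\Delta_y\|^2\mid\cG)\le CL^{-2}$, which proves the first two claims.

For the third, decompose
\[
B(\Delta_x,\Delta_y)=B(f+e_x,g+e_y)-B(f+e_x,\zeta_y)-B(\zeta_x,\Delta_y).
\]
By Proposition \ref{prop:pilot}, the last two terms have conditional second moments at most $C\|f+e_x\|^2/n_0$ and $CE(\|\Delta_y\|^2\mid\cG)/n_0$. Both are $o(1/n)$.

To bound $B(f_j,g_k)$, apply Proposition \ref{prop:canon} on the side with the smaller level. Since $b<1/4$,
\[
|B(f_j,g_k)|\le Cj^{-a}k^{-b}\{R^{-1/2}+L\min(1,jk/N^2)^b\}.
\]
At most $r+1$ pairs of levels have $jk=2^r$, so $\sum_{j,k}(jk\vee N^2)^{-b}\le CL^2N^{-2b}$. It follows that
\[
|B(f,g)|\le CK_x^{-a}R^{-1/2}+CL^3K_x^{b-a}N^{-2b}.
\]
The functions $e_x$ and $e_y$ lie in spaces $\cS^x_j$ and $\cS^y_k$ with $j,k\le N$. Proposition \ref{prop:canon} therefore also gives
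\begin{align*}
|B(f,e_y)|&\le C\|e_y\|\sum_{j>K_x}j^{-a}\{R^{-1/2}+L\min(1,j/N)^b\}\\
&\le C\|e_y\|(K_x^{-a}R^{-1/2}+L^2K_x^{b-a}N^{-b}),\\
|B(e_x,g)|&\le C\|e_x\|\sum_kk^{-b}\{R^{-1/2}+L\min(1,k/N)^b\}\\
&\le C\|e_x\|(R^{-1/2}+L^2N^{-b}).
\end{align*}
Also $|B(e_x,e_y)|\le CL^2N^{-a-b}$. Since $N^{-a}\le K_x^{b-a}N^{-b}\le K_x^{-a}$, the four bounds add up to
\[
|B(f+e_x,g+e_y)|\le CLK_x^{-a}R^{-1/2}+CL^3K_x^{b-a}N^{-2b}.
\]
Recall that $K_x\asymp n^\kappa/L^2$ with $\kappa\ge1$. The first term is at most $CL^2n^{-1/2-a+b/2}=o(n^{-1/2})$. The second is at most $CL^4n^{-(a-b)\kappa-2b\nu}=CL^4n^{-a\kappa-b\gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Assume for now only that $\nu\ge\nu_1$. Given the fits, the variables $\wh\epsilon_{xi}\wh\epsilon_{yi}-\epsilon_{xi}\epsilon_{yi}$, $i\in I_3$, are independent with mean $B(\Delta_x,\Delta_y)$. Because $p\le2$, their variance is at most
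\[
C(\|\Delta_x\|^2+\|\Delta_y\|^2+\|\Delta_x\|^2\|\Delta_y\|^2)=O_p(n^{\kappa-1}/L).
\]
Proposition \ref{prop:bias} and $\kappa-2=-2\lambda$ now give
\begin{equation}\label{eq:expand}
\wh\sigma_{xy}=n_3^{-1}\sum_{i\in I_3}\epsilon_{xi}\epsilon_{yi}+O_p(L^4n^{-a\kappa-b\gamma})+o_p(n^{-\lambda}).
\end{equation}

Let $\nu>\nu_2$. By \eqref{eq:balance}, both remainders are $o_p(n^{-1/2})$. Since $n_3/n\to1$, the average over $I_3$ differs from the average over all labeled indices by $o_p(n^{-1/2})$. This proves the expansion.

Here $\kappa=1$, so $\|\Delta_x\|$ and $\|\Delta_y\|$ are $o_p(1)$, and the mean squared residuals are consistent for $\sigma_x^2$ and $\sigma_y^2$. Hence
\[
n^{1/2}\wh\rho=\{1+o_p(1)\}\,n^{-1/2}\sum_{i=1}^n\frac{\epsilon_{xi}\epsilon_{yi}}{\sigma_x\sigma_y}+o_p(1).
\]
The summands have mean $\rho$, variance $1+\rho^2$ and bounded fourth moments. Any sequence in $\cP$ has a subsequence along which $n^{1/2}\rho\to t\in[-\infty,\infty]$. If $t$ is finite, then $n^{1/2}\wh\rho$ converges in distribution to a normal law with mean $t$ and variance one. Otherwise $n^{1/2}|\wh\rho|\to\infty$ in probability. In both cases the difference in the theorem tends to zero.
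\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We construct priors on $\cP(0)$ and $\cP(\rho_n)$ whose data distributions are at total variation distance $o(1)$. This implies the theorem. Put $\bar N=n+N\le2N$.

\medskip\noindent\emph{Step 1: resolutions.}
Let $H=L^2n^{\kappa+\gamma}$. Let $j^{(0)}$ be the smallest level for $U$ that is at least $n^\kappa$, and let $j^{(0)}>j^{(1)}>\cdots$ be consecutive levels. Let $k^{(i)}$ be the smallest level for $V$ with $j^{(i)}k^{(i)}\ge H$. Stop at the first $m\ge0$ with $k^{(m)}\ge n^\kappa$. Such an $m$ exists because $H\ge n^\kappa$, and $m=O(L)$.

List the pairs $(j^{(i)},k^{(i)})$, $0\le i\le m$, with sign $+1$, and the pairs $(j^{(i)},k^{(i-1)})$, $1\le i\le m$, with sign $-1$. Denote the entries by $(j_c,k_c)$ and their signs by $\varsigma_c$. For any function $F$, telescoping gives
\begin{equation}\label{eq:tele}
\sum_c\varsigma_cF(j_c)=F(j^{(0)}),\qquad \sum_c\varsigma_cF(k_c)=F(k^{(m)}).
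\end{equation}
Every entry has $j_ck_c\asymp H$ and $j_c\le Cn^\kappa$. By $a\ge b$ and \eqref{eq:balance},
\begin{equation}\label{eq:cost}
j_c^ak_c^b=j_c^{a-b}(j_ck_c)^b\le CLn^\lambda .
\end{equation}

\medskip\noindent\emph{Step 2: weights.}
Let $D=\lceil L\rceil$ and $x_r=\cos\{(2r-1)\pi/(2D)\}$ for $1\le r\le D$. Let $\mathsf T_h$ be the Chebyshev polynomials. By their discrete orthogonality at these nodes, every polynomial $F$ of degree below $D$ satisfies
\[
F'(0)=\sum_{r=1}^D\omega_rF(x_r),\qquad \omega_r=\frac2D\sum_{h=1}^{D-1}\mathsf T_h'(0)\mathsf T_h(x_r).
\]
Since $|\mathsf T_h'(0)|\le h$, we have $|\omega_r|\le D$. Put $t_r=L^{-5}x_r$, $w_r=L^5\omega_r$ and $W(h)=\sum_rw_rt_r^h$. Then $|w_r|\le CL^6$, and
\begin{equation}\label{eq:filter}
W(1)=1,\qquad W(h)=0\ \ (2\le h<D),\qquad |W(h)|\le D^2L^{-5(D-1)}\ \ (h\ge D).
\end{equation}
The last bound decays faster than any power of $n$.

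\medskip\noindent\emph{Step 3: the priors.}
A \emph{layer} is a triple $(c,r,o)$ with $o\in\{0,1\}$. There are $O(L^2)$ layers. Layer $(c,r,o)$ attaches a real label $\xi^{cro}_A$ to each $U$-cube $A$ of level $j_c$, and a real label $\xi^{cro}_{A'}$ to each $V$-cube $A'$ of level $k_c$. Let $\Pi$ be the law under which all labels are independent standard normal. Let $A_c(u)$ and $A'_c(v)$ be the cubes containing $u$ and $v$. Define
\begin{align*}
\Lambda_t(x,y)&=(1-t^2)^{-1/2}\exp\left\{\frac{2txy-t^2x^2-t^2y^2}{2(1-t^2)}\right\},\\
q_\xi(u,v)&=\prod_{c,r,o}\Lambda_{t_r}\big(\xi^{cro}_{A_c(u)},\xi^{cro}_{A'_c(v)}\big).
\end{align*}
For each block, fix a smooth function with values in $[0,1]$ that equals one on the unit cube and is supported in the concentric cube of side three. Let $\chi_A$ be its copy rescaled to the cube $A$. At any point, only boundedly many $\chi_A$ of a given level are nonzero.

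Under hypothesis $o\in\{0,1\}$, set $\sigma_x=\sigma_y=1$, $\rho=o\rho_n$, $p=q_\xi/\int q_\xi$, and
\begin{equation}\label{eq:prior}
m_x=\sum_{c,r}L^{-4}j_c^{-a}\sum_A\xi^{cr0}_A\chi_A,\qquad
m_y=\rho_n\sum_{c,r}\varsigma_cw_rL^4j_c^{a}\sum_{A'}\xi^{cro}_{A'}\chi_{A'} .
\end{equation}
The two functions use the same layers under the null and different layers under the alternative.

Let $\Omega$ be the event that all labels are at most $L$ in absolute value. On $\Omega$, each factor of $q_\xi$ has logarithm $O(L^{-3})$, so $\|p-1\|_\infty\le C/L$. The inner sums in \eqref{eq:prior} have H\"older norms at most $CLj_c^a$ and $CLk_c^b$. Hence the H\"older norm of $m_x$ is at most $C/L$. By \eqref{eq:cost}, that of $m_y$ is at most $CL^{14}|\rho_n|n^\lambda\le C/L$. So on $\Omega$ the parameters belong to the restricted classes of the theorem.

Under both hypotheses, give $\xi$ the prior proportional to $1_\Omega(\xi)(\int q_\xi)^{\bar N}\Pi(d\xi)$. The joint law of the labels and all covariates is then $\mu(\cdot\mid\Omega)$, where $\mu$ is the possibly infinite measure
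\[
\mu(d\xi,dz_1,\dots,dz_{\bar N})=\Pi(d\xi)\prod_{l=1}^{\bar N}q_\xi(z_l)\,dz_l .
\]

\medskip\noindent\emph{Step 4: reduction to Gaussian forests.}
For each $c$, form a bipartite multigraph on the cubes of levels $j_c$ and $k_c$. Observation $l\le\bar N$ is an edge from $A_c(U_l)$ to $A'_c(V_l)$. Let $\mathcal F$ be the event that none of these graphs has a cycle, where a repeated edge counts as a cycle.

For independent draws from a density bounded by two, the expected number of cycles of length $2h$ in graph $c$ is at most
\[
(j_ck_c)^h\,\bar N^{2h}\{2/(j_ck_c)\}^{2h}=\{4\bar N^2/(j_ck_c)\}^h\le(C/L^2)^h,
\]
because $\kappa+\gamma\ge2\nu$. Summing over $h\ge1$ and $c$ gives $\mu(\mathcal F\mid\Omega)\to1$. It also shows that the Lebesgue measure of $\mathcal F$ tends to one.

As a function of $y$, the product of $\Lambda_t(x,y)$ and the standard normal density is the normal density with mean $tx$ and variance $1-t^2$. For covariates in $\mathcal F$, integrating out leaves one at a time therefore gives $\int\prod_lq_\xi(z_l)\,\Pi(d\xi)=1$. It also identifies the law $\mu(\cdot\mid\mathcal F)$ as follows. The covariates are uniform on $\mathcal F$. Given the covariates, the layers are independent. Layer $(c,r,o)$ is a Gaussian autoregression along forest $c$, with standard normal marginals and
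\begin{equation}\label{eq:tree}
E(\xi^{cro}_A\xi^{cro}_{A'}\mid Z_1,\dots,Z_{\bar N})=t_r^{\,\mathrm{dist}_c(A,A')} .
\end{equation}
Here $\mathrm{dist}_c$ is graph distance, and the covariance is zero for cubes in different trees.

The number of labels is polynomial in $n$, and each exceeds $L$ in absolute value with probability at most $2e^{-L^2/2}$. Thus $\mu(\Omega\mid\mathcal F)\to1$. Both $\mu(\cdot\mid\Omega)$ and $\mu(\cdot\mid\mathcal F)$ are therefore within $o(1)$ of $\mu(\cdot\mid\Omega\cap\mathcal F)$ in total variation. Generating responses by \eqref{eq:model} and \eqref{eq:prior} cannot increase this distance. It suffices to compare the two hypotheses under $\mu(\cdot\mid\mathcal F)$.

\medskip\noindent\emph{Step 5: comparison of the responses.}
Under $\mu(\cdot\mid\mathcal F)$ and given the covariates, the $2n$ responses are centered Gaussian under either hypothesis. Their covariance matrices satisfy $\Sigma_0,\Sigma_1\succeq I/2$. Layers $(c,r,0)$ and $(c,r,1)$ have the same law, so the $XX$ blocks agree, and so do the $YY$ blocks. The $XY$ block is $\rho_nI$ under the alternative. Denote it by $\Xi$ under the null. The sum of the two Kullback--Leibler divergences is
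\[
\tfrac12\mathrm{tr}\{\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_1^{-1}(\Sigma_1-\Sigma_0)\}\le4\|\Xi-\rho_nI\|_F^2 .
\]
By Pinsker's inequality, it remains to show that $E\|\Xi-\rho_nI\|_F^2\to0$.

From \eqref{eq:prior} and \eqref{eq:tree}, with $W(\infty)=0$,
\[
\Xi_{ii'}=\rho_n\sum_c\varsigma_c\sum_{A,A'}\chi_A(U_i)\chi_{A'}(V_{i'})\,W\{\mathrm{dist}_c(A,A')\}.
\]
By \eqref{eq:filter}, only adjacent cubes contribute, up to an error of $o(n^{-2})$ in each entry. Each adjacent pair corresponds to exactly one observation $l$. Let $F_j(i,l)=\chi_A(U_i)$, where $A$ is the cube of level $j$ containing $U_l$. Define $G_k(i,l)$ likewise for $V$. Then
\[
\Xi_{ii'}=\rho_n\sum_c\varsigma_c\sum_{l=1}^{\bar N}F_{j_c}(i,l)G_{k_c}(i',l)+o(n^{-2}).
\]
Since $F_j(l,l)=G_k(l,l)=1$, the terms with $l\in\{i,i'\}$ can be summed by \eqref{eq:tele}. We obtain
\[
\Xi_{ii'}-\rho_n1_{\{i=i'\}}=\rho_n\Big[1_{\{i\ne i'\}}\{F_{j^{(0)}}(i,i')+G_{k^{(m)}}(i',i)\}+\sum_c\varsigma_cS_c(i,i')\Big]+o(n^{-2}),
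\]
where $S_c(i,i')=\sum_{l\notin\{i,i'\}}F_{j_c}(i,l)G_{k_c}(i',l)$.

At the cost of a factor two, we may compute the second moment of the bracket for independent uniform covariates, without conditioning on $\mathcal F$. For $i\ne i'$, the two terms in braces lie in $[0,1]$ and are nonzero with probability at most $Cn^{-\kappa}$. Given $Z_i$ and $Z_{i'}$, the sum $S_c(i,i')$ is dominated by a binomial variable with $\bar N$ trials and success probability $C/H$. As $\bar N\le H$, its second moment is at most $CN/H$. There are $O(L)$ values of $c$, and $L^2N/H\le Cn^{-\kappa}$ because $\gamma\ge\nu$. Summing over the $n^2$ entries gives
\[
E\|\Xi-\rho_nI\|_F^2\le C\rho_n^2n^{2-\kappa}+o(1)=C\rho_n^2n^{2\lambda}+o(1)\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Since $|\sigma_{xy}|\ge|\rho|/4$, it is enough to show that
\begin{equation}\label{eq:goal}
T_n=c_n\sigma_{xy}+O_p(L^4n^{-\lambda})
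\end{equation}
for some $c_n=c_n(P)\in[1/2,2]$. If $\nu\ge\nu_1$, this follows from \eqref{eq:expand} and \eqref{eq:balance}, with $c_n=1$.

Let $\nu<\nu_1$ and $s_x\le1$. Then $\gamma=\nu$, and $K_x\ge N$ for large $n$. Let $Z'=(U',V')$ be an independent copy of $Z$, and put
\[
c_n=E\cK(U,U')\in[1/2,2],\qquad h(u)=E[\cK(u,U')\{m_x(u)-m_x(U')\}].
\]
Because $s_x\le1$, we have $\|h\|_\infty\le CK_x^{-a}$. Exchanging $Z$ and $Z'$ shows that, for any $g\in L_2$,
\[
E[\cK(U,U')m_x(U)\{g(V)-g(V')\}]=B(h,g).
\]
The pilot $\wt m_y$ is independent of the data in $I_1$, $I_3$ and $J_1$. Hence \eqref{eq:pairs} gives
\[
E(T_n\mid\wt m_y)=c_n\sigma_{xy}+B(h,m_y-\bar m_y)-B(h,\wt m_y-\bar m_y).
\]
By Proposition \ref{prop:pilot} and \eqref{eq:balance}, the second term is $O_p(K_x^{-a}LN^{-b})=O_p(L^2n^{-\lambda})$. The third is $O_p(n_0^{-1/2})$, which is $o_p(n^{-\lambda})$.

Given $\wt m_y$, each line of \eqref{eq:pairs} is a two-sample $U$-statistic. For a kernel $F(O,O')$ and sample sizes $n'$ and $n''$, the variance of such a statistic is at most
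\[
\frac{E\{E(F\mid O)^2\}}{n'}+\frac{E\{E(F\mid O')^2\}}{n''}+\frac{EF^2}{n'n''} .
\]
We use $p\le2$, $\int\cK(u,u')\,du'=1$ and $\int\cK(u,u')^2\,du'=K_x$. For the first line, the three numerators are at most $C$, $C$ and $CK_x$. For the second, the same bounds hold with an extra factor $\|\wt m_y\|^2$, which is $O_p(N/n_0)$ by Proposition \ref{prop:pilot}. Since $K_x\ge N\ge n_0$,
\[
\var(T_n\mid\wt m_y)=O_p\left(\frac{K_x}{n_0^2}+\frac N{n_0}\cdot\frac{K_x}{n_0N}\right)=O_p(n^{\kappa-2})=O_p(n^{-2\lambda}).
\]
This proves \eqref{eq:goal}.
\end{proof}

\end{document}
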